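# A THRESHOLD AT $q=N$ FOR THE FOREST EXPANSIONS OF FEYNMAN–KAC PARTICLE MODELS

Claude

*Autonomous unpublished manuscript*

Del Moral, Patras and Rubenthaler expressed the $q$th moment of the unnormalized Feynman–Kac $N$-particle measure, for every $q\le N$, as a finite sum over forests. We ask whether this sum can be evaluated when $q=\alpha N$. We consider the total mass, for multinomial selection and time-homogeneous, strictly positive models on finite spaces, and show that the answer changes exactly at $\alpha=1$. For $\alpha\ge1$, the growth exponent of the moment is the maximum of an explicit concave function and is analytic in $\alpha$. For each $\alpha\in(0,1)$, we construct a three-state model whose exponent has a corner at $\alpha$, and eight-state models whose exponents have a scaling limit involving a devil's staircase. The latter rule out any closed formula, in the sense of o-minimal definability. Finally, for rational $\alpha$ and polynomially large $N$, approximating the $\mathbb L_q$-norm within a factor 2 takes polynomial time if $\alpha\ge1$ and is NP-hard if $\alpha<1$.

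## 0. Introduction

Consider a population of $N$ particles which are selected according to a potential and then moved by a Markov transition. The product of the successive mean potentials is an unbiased estimate of a Feynman–Kac normalizing constant, such as a survival probability or a likelihood. Its $q$th moments with $q$ fixed describe the typical error. Those with $q$ proportional to $N$ control the probability of an overestimation that is exponentially large in the time horizon.

Del Moral, Patras and Rubenthaler [10] found an exact formula for all the moments of order $q\le N$. It is a polynomial in $1/N$ whose coefficients are sums over forests. For fixed $q$, a few forests dominate, which leads to their Wick formula and their sharp error estimates. It is natural to hope that the dominant forests can also be summed in the rest of the range $q\le N$.

The purpose of this article is to determine how far this can be done. For finite positive models, there is a simple answer at the endpoint $q=N$ and beyond it (Theorem 1.4). At every ratio $q/N=\alpha\in(0,1)$, we exhibit three obstructions, in models that depend on $\alpha$. The growth exponent can have a phase transition (Theorem 1.5). It has no closed formula as a function of the model (Theorem 1.6). For rational $\alpha$, the moment is NP-hard to approximate (Theorem 1.7). The last two results come from one construction, which encodes the ground state energy of a one-dimensional lattice gas in the moments of a particle model.

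Much of the work on moments since [10] concerns fixed orders. It includes nonasymptotic variance bounds [5], the growth rate of the second moment [18] and its numerical approximation [15], and time-uniform estimates on noncompact spaces [7]. There are also concentration inequalities [9] and a lognormal limit theorem [2]. The closest results to ours are the large deviation principle of Del Moral and Guionnet [8], of which Proposition 1.3 is an elementary quantitative version, and the study by Nemoto, Guevara Hidalgo and Lecomte [17] of the large deviations of a cloning estimator. The alternative between stationary and time-dependent optimal paths, and the role of convexity in it, are known from current fluctuations in driven systems [3, 4]. To our knowledge, the threshold and the three obstructions are new.

Section 1 describes the models and states the results. Section 2 treats the variational formulas and the range $q\ge N$. Sections 3 and 4 contain the constructions. Section 5 collects some consequences, including one on the zeros of the polynomials of [10].

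*Notation.* For a finite set $E$, we write $\mathcal P(E)$ for the set of probability measures, $\|\mu\|_{\rm TV}=\sum_x|\mu(x)|$, and $H(\nu|\mu)=\sum_x\nu(x)\log(\nu(x)/\mu(x))$. For a function $f$, we write $\|f\|=\max|f|$ and $\operatorname{osc}(f)=\max f-\min f$. The mean over one period of a periodic sequence $(x_p)_{p\in\mathbb Z}$ is $\langle x_p\rangle$. Finally, $(N)_m=N(N-1)\cdots(N-m+1)$.

## 1. Moments of Feynman–Kac particle models

### 1.1. Definitions

**DEFINITION 1.1.** A *positive model* consists of a finite set $E$, a probability measure $\eta_0$, a Markov matrix $M$ and a potential $G$ on $E$, all with strictly positive entries. It has *size* $B$, where $B\ge2$ is an integer, if
$$|E|\le B,\qquad B^{-1}\le G\le B,\qquad \eta_0(x)\ge e^{-B},\qquad M(x,y)\ge e^{-B}.$$

Set $Q(x,y)=G(x)M(x,y)$ and $\Phi(\mu)=\mu Q/\mu(G)$. The measure $\eta^N_0$ is the empirical measure of $N$ independent samples from $\eta_0$. Given the past, $\eta_{p+1}^N$ is that of $N$ independent samples from $\Phi(\eta_p^N)$. The particle estimate of $\gamma_n(1)=\eta_0Q^n(1)$ and its moments of real order $q>0$ are
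$$\gamma_n^N(1)=\prod_{0\le p<n}\eta_p^N(G),\qquad \mathbb Q^N_{n,q}(1)=\mathbb E\big(\gamma_n^N(1)^q\big).$$

For integers $q\le N$, Theorem 1.5 and Proposition 2.6 of [10] give
$$\mathbb Q^N_{n,q}(1)=\sum_{k=0}^{(q-1)(n+1)}\frac{\partial^k\mathbb Q_{n,q}(1)}{N^k}=\sum_{\mathbf a}\Delta^{\mathbf a}_{n,q}(1)\prod_{p=0}^n\omega(|a_p|),\qquad \omega(m)=\frac{(N)_m}{N^q(q)_m}.\tag{1.1}$$
Here the coefficients $\partial^k\mathbb Q_{n,q}(1)$ do not depend on $N$, the sequence $\mathbf a=(a_0,\dots,a_n)$ runs over maps of $\{1,\dots,q\}$ into itself, and $|a|$ is the cardinality of the image of $a$. With $D_aF(x^1,\dots,x^q)=F(x^{a(1)},\dots,x^{a(q)})$,
$$\Delta^{\mathbf a}_{n,q}=\eta_0^{\otimes q}D_{a_0}Q^{\otimes q}D_{a_1}\cdots Q^{\otimes q}D_{a_n}.$$
The mass of this measure depends only on the forest defined by $\mathbf a$.

The weights already suggest a threshold. The ratio $\omega(m+1)/\omega(m)=(N-m)/(q-m)$ increases with $m$ when $q<N$, so that coalescences at the same level reinforce each other. This interaction vanishes at $q=N$.

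### 1.2. The moment exponent

For $\alpha>0$ and $\mu,\nu\in\mathcal P(E)$, put
$$L_\alpha(\mu,\nu)=\alpha\log\mu(G)-H(\nu|\Phi(\mu))=(\alpha-1)\log\mu(G)-\sum_y\nu(y)\log\frac{\nu(y)}{\mu Q(y)}.\tag{1.2}$$

**DEFINITION 1.2.** Taking maxima over paths $(\mu_p)$ in $\mathcal P(E)$, we set
$$\Lambda_n(\alpha)=\max\Big\{-H(\mu_0|\eta_0)+\sum_{0\le p<n}L_\alpha(\mu_p,\mu_{p+1})\Big\},\qquad \Lambda^{(k)}(\alpha)=\max_{k\text{-periodic}}\big\langle L_\alpha(\mu_p,\mu_{p+1})\big\rangle .$$
The *moment exponent* is $\Lambda(\alpha)=\sup_k\Lambda^{(k)}(\alpha)$.

The function $\Lambda$ is convex and Lipschitz, and does not depend on $\eta_0$.

**PROPOSITION 1.3.** *There is a universal constant $C$ such that, for every positive model of size $B$ and all $\alpha>0$, $n\ge1$ and $N\ge3B$,*
$$\Big|\frac1N\log\mathbb Q^N_{n,\alpha N}(1)-\Lambda_n(\alpha)\Big|\le C(1+\alpha)nB^3\frac{\log N}N,\qquad |\Lambda_n(\alpha)-n\Lambda(\alpha)|\le C(1+\alpha)B.$$

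In particular, $(nN)^{-1}\log\mathbb Q^N_{n,q}(1)\to\Lambda(\alpha)$ when $n,N\to\infty$, at any relative speed, and $q/N\to\alpha$.

### 1.3. Main results

**THEOREM 1.4.** *For every positive model there is $c>0$ such that $\Lambda$ is real analytic on $(1-c,\infty)$ and is given there by*
$$\Lambda(\alpha)=\max_{\mu\in\mathcal P(E)}L_\alpha(\mu,\mu).\tag{1.3}$$
*For $\alpha\ge1$, this is a concave problem with a unique maximizer $\mu$. With $\varphi=\log(\mu/\mu Q)$, we then have, for all $n,N\ge1$,*
$$\mathbb Q^N_{n,\alpha N}(1)\le\exp\big(nN\Lambda(\alpha)+N\operatorname{osc}(\varphi)\big).\tag{1.4}$$

**THEOREM 1.5.** *For every $\alpha\in(0,1)$ there is a positive model on three states whose exponent is not differentiable at $\alpha$.*

To give a meaning to "closed formula", we use o-minimal structures on the real field. In such a structure, the definable sets are closed under first-order definitions, and each definable subset of $\mathbb R$ is a finite union of points and intervals. The structure $\mathbb R_{\rm an,exp}$ is o-minimal [12]. It contains the arithmetic operations, $\exp$, $\log$, and analytic functions restricted to compact cubes. It is closed under composition, solving equations, and taking suprema or infima over finitely many real variables. Thus (1.3), and each $\Lambda^{(k)}$, is definable.

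**THEOREM 1.6.** *Let $\alpha\in(0,1)$.*

*(i) There are $\lambda\in\mathbb R$ and positive models on eight states, indexed by small $\varepsilon>0$, whose exponents satisfy, uniformly in $|h|\le1$,*
$$\Lambda(\alpha+\varepsilon h)=\lambda+\frac{\varepsilon^2}{8\alpha}\big(4h^2+\mathcal S(h)\big)+O(\varepsilon^3).$$
*Here $\mathcal S'$ is continuous and nondecreasing, and takes every rational value in $(0,1)$ on an interval of positive length.*

*(ii) For every $k_0$, some positive model on eight states has $\Lambda^{(k)}(\alpha)<\Lambda(\alpha)$ for all $k\le k_0$.*

*(iii) The map $(G,M)\mapsto\Lambda(\alpha)$ on positive eight-state models is not definable in any o-minimal structure containing the exponential function.*

For rational $\alpha>0$, let $\Pi_\alpha$ be the following problem, where $c_\alpha$ is a sufficiently large constant. The input is a positive model of size $B$ with rational entries, and integers $n\geq1$ and $N\ge c_\alpha n^2B^6$ such that $q=\alpha N$ is an integer. The numbers $B,n,N$ are written in unary. The task is to compute $\mathbb Q^N_{n,q}(1)^{1/q}$ within a factor 2.

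**THEOREM 1.7.** *The problem $\Pi_\alpha$ is solvable in polynomial time if $\alpha\ge1$, and is NP-hard if $\alpha<1$.*

## 2. Variational formulas

### 2.1. Proof of Proposition 1.3

Let $0<\tau\le1/3$, and let $\tilde\mu\ge(1-\tau)\mu$ and $\tilde\nu\ge(1-\tau)\nu$ be probability measures. Then
$$1-\tau\le\frac{\tilde\mu(G)}{\mu(G)}\le1+\tau B^2,\qquad \tilde\mu Q\ge(1-\tau)\mu Q,\qquad |\log\mu Q|\le2B,\qquad\|\tilde\nu-\nu\|_{\rm TV}\le2\tau .$$
Each coordinate of $\nu$ moves by at most $\tau$, so the entropies of $\nu$ and $\tilde\nu$ differ by at most $B\tau\log(1/\tau)$. By (1.2),
$$L_\alpha(\tilde\mu,\tilde\nu)\ge L_\alpha(\mu,\nu)-C(1+\alpha)B^2\tau\log(1/\tau).\tag{2.1}$$
The same estimate holds for $-H(\cdot|\eta_0)$.

There are at most $(N+1)^B$ empirical measures of $N$ points. Under independent sampling from $\pi$, each such measure $\nu$ has probability between $(N+1)^{-B}e^{-NH(\nu|\pi)}$ and $e^{-NH(\nu|\pi)}$ ([11], Section 2.1.1). Hence $N^{-1}\log\mathbb Q^N_{n,\alpha N}(1)$ is within $(n+1)B\log(N+1)/N$ of the maximum defining $\Lambda_n$, restricted to empirical measures. Since $\sum_x\lceil(N-B)\mu(x)\rceil\le N$, every $\mu$ admits an empirical measure $\tilde\mu\ge(1-B/N)\mu$. The first assertion follows from (2.1).

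Next, $|L_\alpha|\le b:=(1+\alpha)B$. Let $A_n$ be the maximum of $\sum_{0\le p<n}L_\alpha(\mu_p,\mu_{p+1})$ over all paths. Averaging over the windows of length $n$ of a periodic path gives $n\Lambda\le A_n$. Replacing $\mu_n$ by $\mu_0$ gives $A_n\le n\Lambda^{(n)}+2b\le n\Lambda+2b$. Finally, $A_n-B\le\Lambda_n\le A_n$. □

### 2.2. Proof of Theorem 1.4

Fix $A>1$ and let $0<\alpha<A$. The constants below depend on $A$ and on the model, but not on the period $k$. The functional
$$J=\sum_{p\in\mathbb Z/k\mathbb Z}L_\alpha(\mu_p,\mu_{p+1})$$
is the sum of the entropies of the $\mu_p$ and of a smooth function with bounded partial derivatives. At a maximizer, all coordinates are therefore positive, and the first-order conditions bound $\operatorname{osc}(\log\mu_p)$. So all maximizers lie in a convex set $\mathcal K=\{\mu_p(x)\ge c_1\text{ for all }p,x\}$, with $c_1>0$.

Perturb a point of $\mathcal K$ to $\mu_p(1+tv_p)$, where $\mu_p(v_p)=0$. Introduce the Markov matrices $R_p(y,x)=\mu_p(x)Q(x,y)/\mu_pQ(y)$. Differentiating (1.2) twice at $t=0$ gives
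$$J''=-\sum_p\mu_{p+1}\big((v_{p+1}-R_pv_p)^2\big)+(1-\alpha)\sum_p\Big(\frac{\mu_p(Gv_p)}{\mu_p(G)}\Big)^2 .$$
The entries of $R_p$ are at least some $c_2>0$, so
$$\operatorname{osc}(v_{p+1})\le(1-c_2)\operatorname{osc}(v_p)+2\|v_{p+1}-R_pv_p\|.$$
Take $\ell^2$-norms in $p$, and note that $\|v_p\|\le\operatorname{osc}(v_p)$. With $c=c_1c_2^2/4$, we obtain
$$J''\le-\big(c-(1-\alpha)_+\big)\sum_p\operatorname{osc}(v_p)^2 .$$

For $1-c<\alpha<A$, the maximizer is thus unique. By shift invariance it is constant in $p$, which proves (1.3). For $k=1$, it depends continuously on $\alpha$ and is a nondegenerate interior critical point of an analytic function. The implicit function theorem gives analyticity. Since $A$ is arbitrary, the first assertion follows.

Now let $\alpha\ge1$. Then $L_\alpha$ is jointly concave, by (1.2) and the joint convexity of $x\log(x/y)$. The first-order condition at the maximizer reads
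$$(\alpha-1)\Big(\frac G{\mu(G)}-1\Big)+Q(e^\varphi)-1=\varphi-\mu(\varphi),$$
where the multiplier is found by integrating against $\mu$. Also $\Lambda(\alpha)=(\alpha-1)\log\mu(G)-\mu(\varphi)$. Using $\log x\le x-1$ twice, we get, for every $\eta\in\mathcal P(E)$,
$$(\alpha-1)\log\eta(G)+\log\eta Q(e^\varphi)\le\Lambda(\alpha)+\eta(\varphi).$$
This says that $\gamma_n^N(1)^{\alpha N}\exp(N\eta_n^N(\varphi)-nN\Lambda(\alpha))$ is a supermartingale, and (1.4) follows. □

## 3. A phase transition on three states

Let $E=\{0,1,2\}$ and $G=(c,1,2)$, with $c\in[1,2]$. For $0<\delta<1/2$, put
$$M(0,\cdot)=\Big(1-\delta,\frac\delta2,\frac\delta2\Big),\qquad M(1,\cdot)=M(2,\cdot)=\Big(\delta,\frac{1-\delta}2,\frac{1-\delta}2\Big).$$
Write $\mu=(1-\theta,\theta(2-m),\theta(m-1))$, with $\theta\in[0,1]$ and $m\in[1,2]$, and set
$$s=\mu(G)=(1-\theta)c+\theta m,\qquad\pi=\theta m/s,\qquad\pi_\delta=\delta+(1-2\delta)\pi .$$
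Let $\mathrm{kl}$ be the relative entropy of Bernoulli laws, and $I(m)=\mathrm{kl}(m-1\,|\,1/2)$. If $\mu'$ has coordinates $(\theta',m')$, then
$$L_\alpha(\mu,\mu')=\alpha\log s-\theta'I(m')-\mathrm{kl}(\theta'|\pi_\delta).$$

**LEMMA 3.1.** *In this model, $\Lambda(\alpha)=\Lambda^{(1)}(\alpha)$ for every $\alpha>0$.*

PROOF. We use the rearrangement argument of Lorentz [16]. By continuity, it suffices to consider periodic paths in the interior of $\mathcal P(E)$. Put $z=\theta m/(1-\theta)$, so that $\pi=z/(c+z)$ and $s=(1-\theta)(c+z)$. The pair $(\theta,z)$ ranges over
$$\mathcal O=\{\theta/(1-\theta)<z<2\theta/(1-\theta)\}.$$
The sum of $L_\alpha$ over a period is $\sum_pU_1(\theta_p,z_p)+\sum_pU_2(\theta_{p+1},z_p)$, where
$$U_1(\theta,z)=\alpha\log s-\theta I(m),\qquad U_2(\theta,z)=-\mathrm{kl}(\theta|\pi_\delta).$$
Since $\pi_\delta$ increases with $z$, we have $\partial_\theta\partial_zU_2>0$. Moreover,
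$$\partial_\theta\partial_zU_1=I'(m)+\frac{mI''(m)}\theta\ge\log(m-1)+\frac1{m-1}>0.$$

If $\theta<\theta'$, $z<z'$, and both $(\theta,z')$ and $(\theta',z)$ lie in $\mathcal O$, then so does the rectangle they span. Removing an inversion from the matching of the $\theta$'s with the $z$'s therefore keeps the arguments of $U_1$ in $\mathcal O$, and does not decrease either sum. After all inversions are removed, both sums use the increasing matching. Their total is then a sum of terms $(U_1+U_2)(\theta,z)=L_\alpha(\mu,\mu)$, each at most $\Lambda^{(1)}(\alpha)$. □

PROOF OF THEOREM 1.5. Let $m_*\in(3/2,2)$ be the unique maximizer of $\alpha\log m-I(m)$, and write the maximum as $\alpha\log c_*$. Then $3/2<c_*<m_*$. Fix numbers
$$3/2<c_-<c_*<c_+<s_0<m_* .$$
Since $\theta\le2\pi$ and $1-\theta\le2(1-\pi)$, we have
$$\log(1-2\delta)\le\mathrm{kl}(\theta|\pi)-\mathrm{kl}(\theta|\pi_\delta)\le4\delta.$$
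As $\delta\to0$, the function $L_\alpha(\mu,\mu)$ therefore converges uniformly in $(\mu,c)$ to
$$V=\theta\big(\alpha\log m-I(m)\big)+(1-\theta)\alpha\log c-(1-\alpha)\big[\log s-\theta\log m-(1-\theta)\log c\big].$$
The square bracket equals $\mathrm{kl}(\theta|\pi)$. It vanishes only if $\theta\in\{0,1\}$ or $m=c$.

For $c<c_*$, the only maximizer of $V$ has $\theta=1$ and $s=m_*$. For $c>c_*$, the only maximizer has $\theta=0$ and $s=c$. For $c=c_*$, these two measures are the only maximizers, because $\alpha<1$ and $m_*\ne c_*$.

By compactness, we can fix $\delta>0$ with the following properties. For $c\in[c_-,c_+]$, no maximizer of $L_\alpha(\mu,\mu)$ has $s=s_0$. All maximizers have $s>s_0$ when $c=c_-$, and $s<s_0$ when $c=c_+$.

The set of $c$ admitting a maximizer with $s\ge s_0$, and the set admitting one with $s\le s_0$, are closed and nonempty, and they cover $[c_-,c_+]$. They must intersect. At a common point there are two maximizers with different values of $\mu(G)$. By Lemma 3.1, they give two supporting lines of $\Lambda$ at $\alpha$ with different slopes $\log\mu(G)$. □

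## 4. Lattice gases inside particle models

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. In this section, constants and $O(\cdot)$ terms depend only on $\alpha$.

### 4.1. An embedding theorem

Let $r\ge1$ be an integer, $\kappa\in(0,1/2]$ and $a=1-\kappa$. Let $X=\{\varnothing,0,1,\dots,r\}$ and $f:X\to[-1,1]$. For a periodic sequence $u$ with values in $[0,1]$, put
$$y^u_p=f(\varnothing)+\sum_{j\ge0}\kappa a^j\big(f(j\wedge r)-f(\varnothing)\big)u_{p-j},\tag{4.1}$$
and define
$$\mathcal E^{(k)}(h)=\max_{u\ k\text{-periodic}}\big\langle\beta(y_p^u)^2+2hy_p^u\big\rangle,\qquad\mathcal E(h)=\sup_k\mathcal E^{(k)}(h).$$
Since $\beta>0$, the objective is convex in $u$. The maximum may therefore be restricted to sequences with values in $\{0,1\}$, that is, to configurations of a lattice gas.

**THEOREM 4.1.** *There is a constant $C$ such that, for $0<\varepsilon\le\kappa/C$, some positive model with $2r+6$ states and size $O(r+\varepsilon^{-3})$ satisfies*
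$$\Big|\Lambda^{(k)}(\alpha+\varepsilon h)-\lambda-\frac{\varepsilon^2}{2\alpha}\big(h^2+\mathcal E^{(k)}(h)\big)\Big|\le\frac{C\varepsilon^3}\kappa$$
*for all $k\ge1$ and $|h|\le1$, where $\lambda=-\kappa\alpha-\log\cosh(a\alpha/2)$. The same bound holds with $\Lambda$ and $\mathcal E$ in place of $\Lambda^{(k)}$ and $\mathcal E^{(k)}$.*

The model has two rare states of large potential, tuned so that the cost of producing them almost cancels the resulting gain. The variable $u_p$ records which of the two is used at time $p$. The other states store the past choices.

PROOF. *Step 1: the model.* Put $\zeta=\varepsilon^3$ and $E=(X\times\{-,+\})\cup\{\star_0,\star_1\}$. We call the states $(x,\pm)$ *ordinary*. Define $\sigma(\varnothing)=\varnothing$ and $\sigma(j)=(j+1)\wedge r$ on $X$. Define a map from $E$ to $X$, with the same name, by
$$\sigma(x,\pm)=\sigma(x),\qquad\sigma(\star_0)=\varnothing,\qquad\sigma(\star_1)=0.$$
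For $z\in E$ and $x\in X$, let
$$P(z,x)=(1-\zeta)1_{x=\sigma(z)}+\frac\zeta{|X|},\qquad K(z,(x,\pm))=\frac{1-2\zeta}2P(z,x),\qquad K(z,\star_i)=\zeta .$$
With numbers $s_x$ to be chosen, define functions on $E$ by
$$m=1+\varepsilon Pf,\qquad w(x,\pm)=a(1\pm s_x),\qquad w(\star_i)=1/\zeta,\qquad\varphi=w(1-\beta m)-\alpha-\lambda .$$

The quantities
$$\chi=\zeta\big(e^{-\varphi(\star_0)}+e^{-\varphi(\star_1)}\big)=O(\zeta),\qquad t_x=a\big(1-\beta m(x,\pm)\big)=a\alpha+O(\varepsilon)$$
do not depend on the $s_x$. Choose $s_x>0$ so that
$$(1-2\zeta)e^{\alpha+\lambda-t_x}\cosh(t_xs_x)=1+\varepsilon f(x)-\chi .\tag{4.2}$$
By the definition of $\lambda$, this equation has the form $\cosh(t_xs_x)=\cosh(a\alpha/2)+O(\varepsilon)$. It has a solution $s_x=1/2+O(\varepsilon)$, which lies in $[1/4,3/4]$ when $C$ is large.

Equation (4.2) gives $K(e^{-\varphi})=m$. Hence
$$G=wm,\qquad M(z,z')=K(z,z')e^{-\varphi(z')}/m(z),$$
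with $\eta_0$ uniform, is a positive model. Since $\varphi\le\zeta^{-1}+O(1)$, it has the stated size.

*Step 2: an exact decomposition.* Put $\alpha'=\alpha+\varepsilon h$. To a periodic path $(\mu_p)$, associate
$$S_p=\mu_p(w),\qquad\hat\mu_p=w\mu_p/S_p,\qquad\theta_{p+1}=\hat\mu_pP\in\mathcal P(X),\qquad y_p=\theta_{p+1}(f).$$
Then $\mu_p(G)=S_p(1+\varepsilon y_p)$, and
$$H(\mu_{p+1}|\Phi(\mu_p))=H(\mu_{p+1}|\hat\mu_pK)+\mu_{p+1}(\varphi)+\log(1+\varepsilon y_p),$$
$$\mu_p(\varphi)=S_p(\alpha-\varepsilon\beta y_p)-\alpha-\lambda .$$
Let $\psi(s)=s-1-\log s$ and $S_*(y)=\alpha'/(\alpha-\varepsilon\beta y)$. Averaging these identities over a period, we find
$$\big\langle L_{\alpha'}(\mu_p,\mu_{p+1})\big\rangle=\lambda+\langle W(y_p)\rangle-\langle D_p\rangle,\tag{4.3}$$
where
$$D_p=H(\mu_p|\hat\mu_{p-1}K)+\alpha'\psi\big(S_p/S_*(y_p)\big)\ge0,$$
$$W(y)=\alpha-\alpha'+\alpha'\log S_*(y)-(1-\alpha')\log(1+\varepsilon y).$$
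In the Taylor expansion of $W$, the terms of order $\varepsilon$ cancel. Uniformly in $|y|,|h|\le1$,
$$W(y)=\frac{\varepsilon^2}{2\alpha}\big(h^2+\beta y^2+2hy\big)+O(\varepsilon^3).\tag{4.4}$$

For $u\in[0,1]$ and $\theta\in\mathcal P(X)$, let
$$T_u\theta=a\,\theta\circ\sigma^{-1}+\kappa\big((1-u)\delta_\varnothing+u\delta_0\big).$$
This map contracts total variation by the factor $a$. The periodic solution of $\theta^u_{p+1}=T_{u_p}\theta_p^u$ satisfies $\theta^u_{p+1}(f)=y^u_p$. Consequently, for every $u$ with the same period as the path,
$$\langle|y_p-y_p^u|\rangle\le\kappa^{-1}\big\langle\|\theta_{p+1}-T_{u_p}\theta_p\|_{\rm TV}\big\rangle.\tag{4.5}$$

Finally, let $\theta^\circ$ be the measure giving mass $\theta(x)/2$ to each state $(x,\pm)$. The $X$-marginal of $w\theta^\circ$ is $a\theta$, and
$$\hat\mu_{p-1}K=(1-2\zeta)\theta_p^\circ+\zeta(\delta_{\star_0}+\delta_{\star_1}).$$

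*Step 3: the upper bound.* Take a $k$-periodic path and put $e_p=\sqrt{D_p}+\varepsilon$. We claim that, for some $u_p\in[0,1]$,
$$\|\theta_{p+1}-T_{u_p}\theta_p\|_{\rm TV}=O(e_p).\tag{4.6}$$
We may assume that $e_p$ is below a small constant, since the left side is at most 2. The term containing $\psi$ then gives $S_p=1+O(e_p)$. Pinsker's inequality gives $\|\mu_p-\theta_p^\circ\|_{\rm TV}=O(e_p)$.

As $w\le2$ on the ordinary states, the restriction of $\hat\mu_p$ to these states is within $O(e_p)$ of $w\theta_p^\circ$. The rest of $\hat\mu_p$ has mass $\kappa+O(e_p)$. It is therefore within $O(e_p)$ of $\kappa((1-u_p)\delta_{\star_0}+u_p\delta_{\star_1})$ for some $u_p\in[0,1]$. Applying $P$ proves (4.6).

By (4.3)–(4.6),
$$\big\langle L_{\alpha'}(\mu_p,\mu_{p+1})\big\rangle\le\lambda+\frac{\varepsilon^2}{2\alpha}\big(h^2+\mathcal E^{(k)}(h)\big)+O(\varepsilon^3/\kappa)+\Big\langle\frac{C'\varepsilon^2}\kappa\sqrt{D_p}-D_p\Big\rangle$$
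for a constant $C'$. The last term is at most $C'^2\varepsilon^4/(4\kappa^2)=O(\varepsilon^3/\kappa)$.

*Step 4: the lower bound.* Let $u$, with values in $\{0,1\}$, attain $\mathcal E^{(k)}(h)$. Put
$$b_p=\frac{S_*(y_p^u)-a}{1-a\zeta}=\kappa+O(\varepsilon),\qquad\mu_p=(1-\zeta b_p)\theta_p^\circ+\zeta b_p\delta_{\star_{u_p}},$$
where $\theta_p$ is still to be chosen. The assumption $\varepsilon\le\kappa/C$ ensures that $b_p\in[0,1]$. Whatever $\theta_p$ is, we have $\mu_p(w)=S_*(y_p^u)$.

Thus $\theta_p\mapsto\hat\mu_pP$ is an affine map of $\mathcal P(X)$ into itself, within $O(\varepsilon)$ of $T_{u_p}$. The composition of these maps over a period has a fixed point. This determines a $k$-periodic path with $\theta_{p+1}=\hat\mu_pP$.

By (4.5), $\langle|y_p-y_p^u|\rangle=O(\varepsilon/\kappa)$. Since $\mu_p\le\hat\mu_{p-1}K/(1-2\zeta)$, the entropy term of $D_p$ is $O(\zeta)$. Its other term is $O(\varepsilon^2|y_p-y_p^u|^2)$, and $|y_p-y_p^u|\le2$. Hence $\langle D_p\rangle=O(\varepsilon^3/\kappa)$, and (4.3) and (4.4) give the lower bound.

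The estimates are uniform in $k$, so we may take the supremum. □

### 4.2. The staircase

For periodic sequences $u$ with values in $\{0,1\}$, define
$$\mathcal H(u)=\sum_{j\ge1}2^{-j}\langle u_pu_{p+j}\rangle,\qquad\mathcal F(t)=\sup_u\big(t\langle u_p\rangle-\mathcal H(u)\big).$$
The next lemma is due to Hubbard [14] and to Bak and Bruinsma [1]. We include a proof.

**LEMMA 4.2.** *The function $\mathcal F$ is convex and $C^1$, with $\mathcal F'(0)=0$ and $\mathcal F'(2)=1$. Its derivative takes every rational value in $(0,1)$ on an interval of positive length. If $\mathcal F'(t)$ is irrational, no periodic $u$ attains $\mathcal F(t)$.*

PROOF. Let $J$ be the piecewise linear interpolation of $j\mapsto2^{-j}$. Let $u$ have density $\rho>0$ and occupied sites $\cdots<x_0<x_1<\cdots$. The mean over $i$ of $x_{i+l}-x_i$ is $l/\rho$, so Jensen's inequality gives
$$\mathcal H(u)\ge e(\rho):=\sum_{l\ge1}\rho J(l/\rho).$$
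For rational $\rho$, equality holds when $x_i=\lfloor i/\rho\rfloor$. With $e(0)=0$, the function $e$ is continuous on $[0,1]$. Hence $\mathcal F(t)=\max_{\rho\in[0,1]}(t\rho-e(\rho))$.

Each summand of $e$ is convex, and the $l$th has a corner at every $l/j$ with $j>l$. So $e$ has a corner at every rational in $(0,1)$, and is strictly convex. The maximizing $\rho$ is therefore unique, continuous in $t$, and equal to $\mathcal F'(t)$. Each corner of $e$ gives an interval on which it is constant. A periodic maximizer must have density $\mathcal F'(t)$, which is then rational.

Finally, the empty configuration is optimal for $t\le0$. The full one is optimal for $t\ge2$, since adding a particle costs at most 2. □

PROOF OF THEOREM 1.6. In Theorem 4.1, take $r=1$ and $\kappa=1/2$, so that there are eight states. For $|b|\le1/2$, put
$$f(\varnothing)=b,\qquad f(0)=b+\tfrac12,\qquad f(1)=b-\tfrac14 .$$
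Then $y^u_p=b+\frac14u_p-\frac18\sum_{j\ge1}2^{-j}u_{p-j}$. For a configuration of density $\rho$,
$$\langle y_p^u-b\rangle=\frac\rho8,\qquad\big\langle(y_p^u-b)^2\big\rangle=\frac{13}{192}\rho-\frac5{96}\mathcal H(u).$$
It follows that
$$\mathcal E(h)=\beta b^2+2hb+\frac{5\beta}{96}\mathcal F(t),\qquad t=\frac{13}{10}+\frac{24}5\Big(b+\frac h\beta\Big).\tag{4.7}$$
The variable $t$ covers $[0,2]$ both when $b=0$ and $|h|\le1$, and when $h=0$ and $|b|\le1/2$.

For (i), take $b=0$ and $\mathcal S=4\mathcal E$. Then $\mathcal S'(h)=\mathcal F'(t)$.

For (ii), take $h=0$ and choose $b$ so that $\mathcal F'(t)$ is irrational. Then $\mathcal E^{(k)}(0)<\mathcal E(0)$ for every $k$. It remains to take $\varepsilon$ small, depending on $k_0$.

For (iii), note that the entries constructed in Step 1 are functions of $(\varepsilon,b)$ definable from $\exp$. If $\Lambda(\alpha)$ were a definable function of the model, then
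$$b\longmapsto\lim_{\varepsilon\to0}2\alpha\varepsilon^{-2}\big(\Lambda(\alpha)-\lambda\big)=\mathcal E(0)$$
would be definable. By (4.7), so would $\mathcal F$ on $[0,2]$, and so would the set of values that $\mathcal F'$ takes on subintervals of positive length. This set is countably infinite, which contradicts o-minimality. □

### 4.3. Computational complexity

We need the reduction of cliques to circulant graphs, due to Codenotti, Gerace and Vigna [6], in the following form.

**LEMMA 4.3.** *From a graph with clique number $\mathrm{cl}$, one can compute in polynomial time an integer $r\ge2$, polynomially bounded in the number of vertices, and a set $\mathcal D\subset\{1,\dots,r-1\}$ such that*
$$\sup_u\Big(\langle u_p\rangle-2\sum_{j\in\mathcal D}\langle u_pu_{p-j}\rangle\Big)=\frac{\mathrm{cl}}r,$$
*where $u$ runs over periodic sequences with values in $\{0,1\}$.*

PROOF. Let the vertices be $1,\dots,v$. Put $T=4v^3$, $\ell_i=i+Ti^2+T^2i^3$ and $r=3\ell_v+1$. A sum of three of the $\ell_i$, known modulo $r$, determines the first three power sums of the indices, and hence their multiset.

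Let $\mathcal D$ consist of the nonzero residues that are not of the form $\ell_s-\ell_t$ for an edge $\{s,t\}$. It is symmetric under $j\mapsto r-j$. Call a set of residues, or of integers, *free* if no two of its elements differ by an element of $\mathcal D$.

A clique gives a free set of residues $\{\ell_i\}$ of the same size. Conversely, translate a free set of residues so that it contains 0. Its other elements have the form $\ell_i-\ell_j$, where $\{i,j\}$ is an edge. For two of them, indexed by $(i,j)$ and $(i',j')$, there is an edge $\{s,t\}$ with
$$\ell_i+\ell_{j'}+\ell_t\equiv\ell_j+\ell_{i'}+\ell_s\pmod r .$$
Equality of the multisets forces either $j=j'$ and $\{i,i'\}=\{s,t\}$, or $i=i'$ and $\{j,j'\}=\{s,t\}$. Distinct ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. The indices therefore form a clique of the same size as the free set. So the largest free set of residues has $\mathrm{cl}$ elements, and its periodic extension gives the lower bound.

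For the upper bound, delete from $u$ each occupied site $p$ such that $p-j$ is occupied for some $j\in\mathcal D$. The remaining set is free and has density at least $\langle u_p\rangle-\sum_{j\in\mathcal D}\langle u_pu_{p-j}\rangle$. It has at most $\mathrm{cl}$ points in each window of length $r$. □

PROOF OF THEOREM 1.7. By Proposition 1.3, if $c_\alpha$ is large enough, every input satisfies
$$\big|q^{-1}\log\mathbb Q^N_{n,q}(1)-\Lambda_n(\alpha)/\alpha\big|\le1/4.\tag{4.8}$$

Let $\alpha\ge1$. The objective defining $\Lambda_n$ is concave. By (2.1), we may impose $\mu_p(x)\ge\tau/B$, with $1/\tau$ polynomial in $n$ and $B$, at a loss of at most $\alpha/8$. On this polytope, the gradient is polynomially bounded and the objective can be evaluated to any precision in polynomial time. The ellipsoid method ([13], Chapter 4) finds the maximum within $\alpha/8$ in polynomial time. The total error on the logarithm of the norm is at most $1/2<\log2$.

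Let $\alpha<1$. Given a graph, take $r$ and $\mathcal D$ from Lemma 4.3, and put $\kappa=1/r$, $g=1/(5r)$ and $\tau=1/(10r^3)$. Choose $f$ in (4.1) so that
$$y_p^u=g\Big(u_p-\frac12+\tau z_p\Big),\qquad z_p=\frac{1-|\mathcal D|}2-\sum_{j\in\mathcal D}u_{p-j}.$$
Since $a^{-j}\le4$ for $j\le r$, we have $\|f\|\le g+4rg\le1$.

For sequences with values in $\{0,1\}$, expanding the square gives
$$g^{-2}\big\langle(y_p^u)^2\big\rangle=\frac14+\tau\Big(\frac{|\mathcal D|-1}2+\langle u_p\rangle-2\sum_{j\in\mathcal D}\langle u_pu_{p-j}\rangle+\tau\langle z_p^2\rangle\Big).$$
As $|z_p|\le3r/2$, Lemma 4.3 yields
$$\mathcal E(0)=\beta g^2\Big(\frac14+\tau\frac{|\mathcal D|-1}2+\tau\frac{\mathrm{cl}+\vartheta}r\Big),\qquad0\le\vartheta\le\frac14 .$$
By Theorem 4.1, knowing $\Lambda(\alpha)$ within $O(\varepsilon^3)$ determines $\mathrm{cl}$ within $1/4+O(\varepsilon r^7)$. It determines $\mathrm{cl}$ exactly if $\varepsilon$ is a small rational multiple of $r^{-7}$.

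The model then has polynomial size $B$, and its entries are explicit. In polynomial time, we can replace them by rationals with relative error $O(\varepsilon^3)$, keeping $M$ stochastic. By (1.2), this changes $\Lambda(\alpha)$ by $O(\varepsilon^3)$.

Take $n=\lceil B\varepsilon^{-3}\rceil$ and the least admissible $N$, both polynomial in $r$. By (4.8) and Proposition 1.3, a solution of $\Pi_\alpha$ gives $\Lambda(\alpha)$ within $O(B/n)=O(\varepsilon^3)$. It therefore gives the clique number, whose computation is NP-hard. □

## 5. Consequences

- *Singular ratios.* By Theorems 1.4 and 1.5, the set of $\alpha>0$ at which the exponent of some positive model fails to be analytic is exactly $(0,1)$.

- *Mean errors.* Suppose that $G$ is not constant, and let $\eta_\infty$ be the fixed point of $\Phi$. Near $\eta_\infty$, the cost $H(\mu|\Phi(\mu))$ vanishes to second order, while $\log\mu(G)$ has a nonzero gradient. Hence
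$$\Lambda(\alpha)/\alpha>\log\eta_\infty(G)=\lim_n n^{-1}\log\gamma_n(1).$$
By the triangle inequality, as $n,N\to\infty$ with $q/N\to\alpha>0$,
$$\frac1n\log\big\|\gamma_n^N(1)-\gamma_n(1)\big\|_{\mathbb L_q}\longrightarrow\frac{\Lambda(\alpha)}\alpha .$$
Theorems 1.4–1.6 thus also describe the sharp growth rate of the $\mathbb L_q$-mean error.

- *Zeros of the forest polynomials.* Let $P_{n,q}(z)=\sum_k(z/q)^k\,\partial^k\mathbb Q_{n,q}(1)$, so that $P_{n,q}(q/N)=\mathbb Q^N_{n,q}(1)$ for integers $N\ge q$. In the model of Theorem 1.5, every complex disc centered at $\alpha$ contains a zero of $P_{n,q}$ once $n$ and $q$ are both large.

  To prove this, we follow Yang and Lee [19]. Substitute $N=q/z$ in (1.1). For $|z|\le1$, the inequality $(q)_m\ge(q/e)^m$ gives
$$|\omega(m)|=\frac{|z/q|^{q-m}}{(q)_m}\prod_{j<m}\Big|1-\frac{jz}q\Big|\le\Big(\frac{2e}q\Big)^q .$$
Hence $|P_{n,q}(z)|\le(2e)^{q(n+1)}\|G\|^{qn}$. Suppose that a disc around $\alpha$, inside the unit disc, is free of zeros along a sequence $n,q\to\infty$. The functions $(nq)^{-1}\log|P_{n,q}|$ are harmonic there and uniformly bounded above. For real $x$ in the disc, their values at $q/\lfloor q/x\rfloor$ tend to $\Lambda(x)/x$. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function. Then $\Lambda$ is analytic at $\alpha$, a contradiction.

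- *Scope.* The staircase of Theorem 1.6 is a scaling limit of a family of models. We have not shown that a single model has infinitely many phase transitions. The models of Section 4 have potentials as large as order $\varepsilon^{-3}$, and some transition probabilities exponentially small in $\varepsilon^{-3}$. Theorems 1.6 and 1.7 make no claim about classes of models in which these quantities are uniformly controlled.
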